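# On Uniformly Semismooth Functions and Global Superlinear Rates for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norms, NCP functions, smoothing functions and integral functions are in general not piecewise smooth. We identify a finiteness property that the standard examples nevertheless share with piecewise smooth functions. A Lipschitz function on an open convex set is *uniformly semismooth* if, for each $\varepsilon>0$, its relative linearization error about a point exceeds $\varepsilon$ on only a bounded number of scales, with a bound independent of the point. We prove that this holds if and only if, for each $\varepsilon>0$, the function is a selection from finitely many $\varepsilon$-Lipschitz perturbations of linear functions. The error has a uniformly bounded integral over scales for every Lipschitz function definable in an o-minimal structure, and such bounds pass to compositions and averages. For convex Lipschitz functions on $\mathbf R^n$ the same holds for the power $(n+1)/2$ of the error, and this exponent is optimal. We deduce global superlinear rates for the semismooth Newton method with Armijo line search, applied to strongly convex minimization or to uniformly regular equations whose squared residual has a Lipschitz gradient. In the integrable case, $k$ iterations reduce the distance to the solution by a factor $(C/k)^k$, which is optimal up to $C$ among deterministic methods using local information. In the semialgebraic case, relative accuracy $\delta$ takes $O(\log\log(1/\delta))$ iterations. The constants depend neither on the solution nor on the starting point, and strict complementarity is not assumed.

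**Key Words.** Semismooth function, piecewise smooth function, integral function, o-minimal structure, B-subdifferential, Newton method, complexity.

**AMS Subject Classification.** 26B05, 26B25, 26B35, 49J52, 49M15, 65H10, 90C33, 90C60

## 1 Introduction

The fast convergence of Newton's method for nonsmooth equations rests on **semismoothness** [18, 21], and in particular on the estimate
$$F(y)-F(x)-V(y-x)=o(\|y-x\|),\qquad V\in\partial F(y),\quad y\to x. \tag{1}$$
The model examples are the **piecewise smooth (PS)** functions, which are continuous selections from finitely many smooth functions [26]. Extending a theorem of Rockafellar [24], Qi and Tseng [22] showed that many other semismooth functions in common use are not PS. They asked for a framework covering these functions and proposed the **almost smooth (AS)** functions, whose smooth point sets are locally connected. The PS and AS classes have only the smooth functions in common. Later, Bolte, Daniilidis and Lewis [3] proved that locally Lipschitz functions definable in an o-minimal structure are semismooth. This covers many members of both classes, but definability is lost under integration against a general measure.

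These results concern one point $x$ at a time, and they do not say how close $y$ must be to $x$. Consider $F(t)=\max\{0,t\}$. The left side of (1) vanishes when $|y-x|<|x|$, but it has size $|y-x|/2$ at $y=-x$. Thus the neighborhood in a local convergence theorem shrinks as the solution approaches a kink, and the theorem gives no iteration bound valid for all right-hand sides. Requiring (1) to hold uniformly in $x$ is no remedy, since that forces $F$ to be smooth.

In this example, however, the relative error is large only when $|y-x|$ is comparable to $|x|$. The bad scales move with $x$, but their number stays bounded. We call functions with this property **uniformly semismooth**; see Definition 1.

Our first contribution is a structure theorem. A Lipschitz function is uniformly semismooth exactly when it is piecewise linear up to an arbitrarily small Lipschitz error on each of finitely many pieces; see Theorem 1. This gives a precise sense in which the standard AS examples do behave like PS functions. We also show that the B-subdifferential of a uniformly semismooth function can be computed from any dense set of differentiability points; see Theorem 2. Within this class, this answers the question in [22] of whether the B-subdifferential equals its principal part. We do not address that question for arbitrary weakly AS functions.

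Our second contribution is quantitative. For definable Lipschitz functions, the relative error in (1) is integrable over scales, uniformly in $x$ and in definable families; see Theorem 3. Unlike definability, this bound survives integration. For convex Lipschitz functions we find the optimal integrability exponent, which is $(n+1)/2$; see Theorem 4.

Our third contribution is a global complexity theory for the usual line-search Newton method [7, 10, 20], under either strong convexity or uniform regularity with a smooth merit function; see Theorem 5. For instance, let $\nu$ be any $\sigma$-finite measure, let $a,b$ be square integrable, and consider
$$\psi(x)=\tfrac12\|x\|^2-c^Tx+\tfrac12\int\big(a(p)^Tx+b(p)\big)_+^2\,d\nu(p),\qquad T:=\int\|a\|^2d\nu .$$
From every starting point, the iterates approach the minimizer $x^*$ at the rate
$$\|x^k-x^*\|\le(1+T)\left(\frac{16\,T(1+T)^{5/2}}{k}\right)^{k}\|x^0-x^*\|\qquad\forall k\ge1. \tag{2}$$
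The dimension and the data enter the rate only through $T$. Theorem 6 shows that the order $(C/k)^k$ is optimal for the class of functions with integrable error.

We know of no earlier bound of this kind for nonsmooth equations in several variables. The order of convergence in [3] is local to a given solution. The mesh-independence theorem of Hintermüller and Ulbrich [13] is local and concerns linear rates. Recent globalized methods such as [2] combine global sublinear or linear rates with asymptotic superlinear convergence. Closest in form are Radzik's analysis of the one-dimensional Newton–Dinkelbach method [23] and the rates of Rodomanov and Nesterov [25] for smooth quasi-Newton methods. As in those works, we bound a product of contraction factors through a bound on their sum. Kong and Lewis [15] use a modulus of nonconvexity along lines to bound the work of a first-order method.

Counting bad scales is the basic idea of quantitative differentiation [4], and Jones [14] used it to decompose Lipschitz maps into bi-Lipschitz pieces outside a small set. Covering by Lipschitz graphs through a partial order appears in [1]. The use of a definable curve of nearly extremal points follows [3, 16].

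Throughout, $O\subseteq\mathbf R^n$ is nonempty, open and convex, and $F:O\to\mathbf R^m$ is Lipschitz with constant $L>0$. Locally Lipschitz functions are treated by restriction to balls. We use Euclidean norms and the induced matrix norms. We write $\mathbf B_r(x)$ for the open ball and $t_+:=\max\{0,t\}$. The Jacobian is $\nabla F$, the **B-subdifferential** $\partial_BF(x)$ is the set of limits of Jacobians at points tending to $x$, and $\partial F(x):=\operatorname{conv}\partial_BF(x)$ is Clarke's generalized Jacobian. We use two facts from [5, Section 2.6].

**F1** For each vector $h$, the set $\partial F(x)h$ is unchanged if the limits are taken outside a prescribed null set.

**F2** $\partial(G\circ F)(x)h\subseteq\operatorname{conv}\{WVh: W\in\partial G(F(x)),\ V\in\partial F(x)\}$.

## 2 Uniformly Semismooth Functions

The **logarithmic length** of a measurable set $R\subseteq(0,\infty)$ is $\int_R dr/r$.

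**Definition 1** *The **defect** of $F$ at $x\in O$ and scale $r>0$ is*
$$\omega_F(x,r):=\frac1r\sup\big\{\|F(y)-F(x)-V(y-x)\|:\ y\in O\cap\mathbf B_r(x),\ V\in\partial F(y)\big\}.$$
*Let $N_F(\varepsilon)$ be the supremum over $x\in O$ of the logarithmic length of $\{r:\omega_F(x,r)>\varepsilon\}$. We call $F$ **uniformly semismooth** if $N_F(\varepsilon)<\infty$ for every $\varepsilon>0$.*

The defect is lower semicontinuous and at most $2L$, and it is unchanged when an affine function is added to $F$. By F1,
$$r\,\omega_F(x,r)=\operatorname*{ess\,sup}_{y\in O\cap\mathbf B_r(x)}\|F(y)-F(x)-\nabla F(y)(y-x)\|. \tag{3}$$
Since $r\omega_F(x,r)$ is nondecreasing in $r$, a defect above $2\varepsilon$ at scale $r$ stays above $\varepsilon$ on $[r,2r]$. Hence a uniformly semismooth function satisfies (1) at every point. As in [12], we do not require directional differentiability.

**Definition 2** *Let $P_F(\varepsilon)$ be the least number of sets $S_i$ covering $O$ for which there are matrices $A_i$ with*
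$$\|F(y)-F(z)-A_i(y-z)\|\le\varepsilon\|y-z\|\qquad\forall y,z\in S_i .$$
*We call $F$ **approximately piecewise smooth** if $P_F(\varepsilon)<\infty$ for every $\varepsilon>0$.*

By Kirszbraun's extension theorem, $P_F(\varepsilon)<\infty$ means that $F$ is a selection from finitely many functions, each the sum of a linear function and an $\varepsilon$-Lipschitz function. A PS function has this property on each ball whose closure lies in its domain: cover the ball by small balls and intersect them with the sets on which $F$ equals a given piece.

**Theorem 1** *$F$ is uniformly semismooth if and only if it is approximately piecewise smooth. More precisely, for $0<\varepsilon\le L$, the following bounds hold.*

(a) $N_F(5\varepsilon)\le P_F(\varepsilon)\ln(2L/\varepsilon)$.

(b) $P_F(3\sqrt m\,\varepsilon)\le\big((1+2L/\varepsilon)\,e^{5N_F(\varepsilon)}\big)^{mn}$.

**Proof.** (a) Take a finite cover as in Definition 2. We may assume that the $S_i$ are closed in $O$. Fix $x\in O$ and put $d_i:=\operatorname{dist}(x,S_i)$.

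Almost every $y\in O\cap\mathbf B_r(x)$ is a differentiability point of $F$ and a Lebesgue density point of some $S_i$. Then $d_i<r$. Every direction is tangent to $S_i$ at $y$, so $\|\nabla F(y)-A_i\|\le\varepsilon$. Splitting the increment from $x$ to $y$ at a point $z\in S_i$ gives
$$\|F(y)-F(x)-\nabla F(y)(y-x)\|\le2\varepsilon\|y-z\|+2L\|z-x\|.$$
Letting $\|z-x\|\to d_i$ bounds the left side by $4\varepsilon r+2Ld_i$. By (3), $\omega_F(x,r)>5\varepsilon$ is therefore possible only if $d_i<r<2Ld_i/\varepsilon$ for some $i$. Each of these intervals is empty or has logarithmic length $\ln(2L/\varepsilon)$.

(b) Assume $N:=N_F(\varepsilon)<\infty$. We first show that a finite set $T\subset\mathbf R^n$ with more than $17^{n(k-1)}$ elements contains points $x,z^1,\dots,z^k$ such that
$$z^i\ne x\quad(1\le i\le k),\qquad\|z^{i+1}-x\|\le\tfrac12\|z^i-x\|\quad(1\le i<k). \tag{4}$$
By comparison of volumes, a set of diameter $D$ is covered by at most $17^n$ closed balls of radius $D/8$. Repeatedly keeping a most populated ball, we obtain sets $T=T_1\supseteq\dots\supseteq T_k$ with $\operatorname{diam}T_{i+1}\le\frac14\operatorname{diam}T_i$, where $T_k$ has at least two points. Choose $x\in T_k$, and let $z^i$ be a point of $T_i$ farthest from $x$. Then $\frac12\operatorname{diam}T_i\le\|z^i-x\|\le\operatorname{diam}T_i$, which gives (4).

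Cover the matrices of norm at most $L$ by at most $(1+2L/\varepsilon)^{mn}$ closed balls of radius $\varepsilon$. For a center $A$, let $D_A$ be the set of differentiability points $z$ with $\|\nabla F(z)-A\|\le\varepsilon$. Let $g$ be one component of $z\mapsto F(z)-Az$. On $D_A$ define
$$x\prec z\quad\Longleftrightarrow\quad g(z)-g(x)>3\varepsilon\|z-x\|.$$
By the triangle inequality, this is a strict partial order. If $x$ and $z$ are comparable, in either order, then
$$\|F(z)-F(x)-\nabla F(z)(z-x)\|>2\varepsilon\|z-x\|,$$
and so $\omega_F(x,r)>\varepsilon$ for $\|z-x\|<r\le2\|z-x\|$.

If a chain contains points satisfying (4), we obtain $k$ disjoint intervals of this kind with the same base point $x$. Hence $k\ln2\le N$. It follows that every chain has at most $17^{nN/\ln2}\le e^{5nN}$ elements.

As in Mirsky's theorem [19], label each point of $D_A$ by the largest size of a chain ending at that point. Points with equal labels are incomparable, so $g$ is $3\varepsilon$-Lipschitz on each label class. Doing this for all $m$ components splits $D_A$ into at most $e^{5mnN}$ sets on which $z\mapsto F(z)-Az$ is $3\sqrt m\,\varepsilon$-Lipschitz. This property passes to closures in $O$. The closures of these finitely many sets, over all $A$, cover $O$ because the differentiability points are dense. □

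The defect obeys a simple calculus.

**Lemma 1** *Let $F$ and $G$ be Lipschitz on open convex sets, with constants $L_F,L_G>0$.*

(a) *If both are defined on $O$, then $\omega_{(F,G)}\le\omega_F+\omega_G$. The same bound holds for $F+G$ when the range spaces agree.*

(b) *If $F(O)$ lies in the domain of $G$, then $\omega_{G\circ F}(x,r)\le L_G\,\omega_F(x,r)+L_F\,\omega_G(F(x),L_Fr)$.*

(c) *If $F$ is a bijection of $\mathbf R^n$ with a $K$-Lipschitz inverse, then $\omega_{F^{-1}}(F(x),r)\le K^2\omega_F(x,Kr)$.*

(d) *Let $F=\int F_p\,d\nu(p)$, where $\nu$ is a $\sigma$-finite measure, $p\mapsto F_p(x)$ is integrable for each $x\in O$, and the Lipschitz constants of the $F_p$ have an integrable bound. Then $\omega_F(x,r)\le\int\omega_{F_p}(x,r)\,d\nu(p)$.*

**Proof.** Part (a) follows from (3). For (b), use F2 and write $G(F(y))-G(F(x))-WV(y-x)$ as
$$\big[G(F(y))-G(F(x))-W(F(y)-F(x))\big]+W\big[F(y)-F(x)-V(y-x)\big].$$

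For (c), both $F$ and $F^{-1}$ preserve null sets. For almost every $y$, the Jacobian of $F^{-1}$ at $F(y)$ is $\nabla F(y)^{-1}$. The linearization error of $F^{-1}$ is then $-\nabla F(y)^{-1}$ times that of $F$. Now apply (3).

For (d), the theorems of Rademacher and Fubini show that, for almost every $y$, almost every $F_p$ is differentiable at $y$. At such $y$, dominated convergence gives $\nabla F(y)=\int\nabla F_p(y)\,d\nu(p)$. The claim follows from (3), which also shows that $\omega_{F_p}(x,r)$ is measurable in $(p,r)$. □

**Corollary 1** *Uniform semismoothness is preserved by the operations in Lemma 1(a)–(c). It is preserved in (d) if $\nu$ is a probability measure, all $F_p$ are $L$-Lipschitz, and $N_{F_p}(\varepsilon)\le N(\varepsilon)<\infty$ for all $p$ and $\varepsilon$.*

**Proof.** The first claim holds because logarithmic length is invariant under dilation. For the second, Jensen's inequality gives $(\omega_F-\varepsilon)_+\le\int(\omega_{F_p}-\varepsilon)_+\,d\nu$. Integrating against $dr/r$ yields $N_F(2\varepsilon)\le2LN(\varepsilon)/\varepsilon$. □

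In particular, such averages are approximately piecewise smooth, although the pieces of the integrands may vary arbitrarily with $p$.

The **principal part** $\partial_PF(x)$ is the set of limits of Jacobians at smooth points tending to $x$. For real-valued functions, Qi and Tseng [22] proved that it equals $\partial_BF(x)$ if $F$ is PS, or if $n\ge2$ and the nonsmooth points are isolated. The next theorem allows vector values and needs no connectedness assumption.

**Theorem 2** *Let $F$ be uniformly semismooth, and let $X$ be a dense subset of $O$ consisting of differentiability points. Then*
$$\partial_BF(x)=\big\{\lim\nabla F(x^k):x^k\to x,\ x^k\in X\big\}\qquad\forall x\in O.$$
*In particular, $\partial_PF=\partial_BF$ whenever the smooth points are dense.*

**Proof.** It suffices to show that $\nabla F(x)$ belongs to the right side at each differentiability point $x$, and then to take closures of graphs. Subtracting a linear function leaves the defect unchanged, so we may assume $\nabla F(x)=0$.

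Fix $\varepsilon>0$ and choose $\delta\in(0,1)$ with $2LN_F(\varepsilon)\le\varepsilon\ln(1/\delta)$. Then
$$\int_{\delta r}^{r}\omega_F(y,2s)\,\frac{ds}s\le2\varepsilon\ln(1/\delta)\qquad\forall y\in O,\ r>0 .$$
Let $\mathbf B_{2r}(x)\subseteq O$, and let $e_1,\dots,e_n$ be the coordinate vectors. Average $\omega_F(z+se_i,2s)$ over $(z,s)\in\mathbf B_r(x)\times(\delta r,r)$ with respect to $dz\,ds/s$. The substitution $y=z+se_i\in\mathbf B_{2r}(x)$ shows that this average is at most $2^{n+1}\varepsilon$. Hence some pair $(z,s)$ satisfies
$$\sum_{i=1}^n\omega_F(z+se_i,2s)\le n2^{n+1}\varepsilon .$$
For every $V\in\partial F(z)$, the definition of the defect at the base point $z+se_i$ gives
$$\|Ve_i\|\le2\,\omega_F(z+se_i,2s)+\frac{\|F(z+se_i)-F(z)\|}{\delta r}.$$
The last term tends to zero with $r$, because $\nabla F(x)=0$. Thus there are points $z$ arbitrarily near $x$ at which all of $\partial F(z)$ is arbitrarily near zero. Since $\partial F$ is upper semicontinuous and $X$ is dense, $X$ contains such points too. □

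Uniform semismoothness does not follow from strong semismoothness, even when there is only one nonsmooth point.

**Example 1** Let $\chi$ be a $C^\infty$ function supported in $(1,2)$ with $\chi(3/2)=1$. Let $\beta_k$ be $C^\infty$ with compact support, with $|\beta_k|,|\beta_k'|\le2$ and $\beta_k=\sin$ on $[0,2\pi k]$. Put
$$f(x_1,x_2):=\sum_{k\ge1}h_k\,\chi(2^kx_1)\,\beta_k(x_2/h_k),$$
where $0<h_k\le4^{-k}$ is so small that the $k$th term vanishes for $|x_2|\ge4^{-k}$. Then $f$ is Lipschitz, and it is $C^\infty$ away from the origin. Both $f(x)$ and $\nabla f(x)x$ are $O(\|x\|^2)$. So $f$ is basic strongly AS in the sense of [22].

Now take $x=(3\cdot2^{-k-1},0)$ and $y=x+(0,2\pi jh_k)$ with $1\le j\le k$. The linearization error equals $\|y-x\|$. Hence $\omega_f(x,r)\ge1/2$ for $2\pi h_k<r\le2\pi kh_k$, and $N_f(1/3)\ge\ln k$ for every $k$.

## 3 Definable Functions and Convex Functions

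Explicit rates require quantitative forms of Definition 1.

**Definition 3** *For $1\le q<\infty$, the **total defect** of order $q$ is*
$$\Lambda_q(F):=\sup_{x\in O}\left(\int_0^\infty\omega_F(x,r)^q\,\frac{dr}r\right)^{1/q}.$$
*We say that $F$ has **finite type**, with constants $C>0$, $J\in\mathbf N$ and $\gamma\in(0,1]$, if for each $x\in O$ there are $\rho_1,\dots,\rho_J>0$ such that*
$$\omega_F(x,r)\le C\max_{1\le i\le J}\min\{r/\rho_i,\ \rho_i/r\}^\gamma\qquad\forall r>0. \tag{5}$$

Finite type implies $\Lambda_1(F)\le2CJ/\gamma$, and we always have $N_F(\varepsilon)\le(\Lambda_q(F)/\varepsilon)^q$. Lemma 1 and Minkowski's inequality give the following properties.

**P1** Finite type and finiteness of $\Lambda_q$ are each preserved by the operations in Lemma 1(a)–(c). In particular, $\Lambda_q(G\circ F)\le L_G\Lambda_q(F)+L_F\Lambda_q(G)$.

**P2** In Lemma 1(d), if $\Lambda_q(F_p)\le\lambda(p)$ with $\lambda$ integrable, then $\Lambda_q(F)\le\int\lambda\,d\nu$.

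**Example 2** Let $\tau$ be a subgradient of $t\mapsto t_+$ at $y$. Since $y_+=\tau y$,
$$|y_+-x_+-\tau(y-x)|=|\tau x-x_+|\le\begin{cases}|x|&\text{if }|x|\le|y-x|,\\0&\text{otherwise.}\end{cases} \tag{6}$$
Hence the plus function has finite type, and its total defect of order one is at most $1$.

**Example 3** Let $O$ have finite diameter $D$. Let $F$ be a selection from finitely many functions $F_i$ with $H$-Lipschitz Jacobians, and let $F$ and all $F_i$ be $L$-Lipschitz. Let $d_i$ be the distance from $x$ to $\{F=F_i\}$. If $F(y)=F_i(y)$, then $d_i\le\|y-x\|$ and
$$\|F(y)-F(x)-\nabla F_i(y)(y-x)\|\le\tfrac H2\|y-x\|^2+\|F_i(x)-F(x)\|\le\tfrac H2\|y-x\|^2+2Ld_i .$$
The set $\partial F(y)$ lies in the convex hull of these active Jacobians [26]. So $F$ has finite type with $\gamma=1$, the radii in (5) being $D$ and the finite positive $d_i$.

In the next theorem, "definable" refers to a fixed o-minimal structure on the real field. We use two standard facts [9]. The first is definable choice. The second is uniform monotonicity: the domains of a definable family of functions of one variable split into a bounded number of points and open intervals, on each of which the function is $C^1$ and monotone. The structure is **polynomially bounded** if every definable function of one variable grows at most polynomially at infinity. The semialgebraic sets form such a structure.

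We also use the chain rule of [6, Section 5]. If $f$ is definable and locally Lipschitz and $y(\cdot)$ is absolutely continuous, then for almost every $r$ we have $(f\circ y)'(r)=vy'(r)$ for all $v\in\partial f(y(r))$. Applied to each row, this extends to vector-valued functions.

**Theorem 3** *Let $\{F_p\}_{p\in P}$ be a definable family of $L$-Lipschitz functions from $O$ to $\mathbf R^m$.*

(a) *There is $\Lambda<\infty$ with $\Lambda_1(F_p)\le\Lambda$ for all $p$. Consequently, $\Lambda_1(\int F_p\,d\nu)\le\Lambda\,\nu(P)$ for every finite Borel measure $\nu$ on $P$ for which the integral exists.*

(b) *If the structure is polynomially bounded, then the $F_p$ have finite type, with constants independent of $p$.*

**Proof.** (a) We suppress the parameters $(p,x)$, on which all choices below depend definably. The sphere of radius $r$ about $x$ meets $O$ exactly for $r$ in an interval $(0,R)$, where $R\le\infty$. For such $r$, let
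$$\eta(r):=\frac1r\sup\big\{\|F(y)-F(x)-V(y-x)\|:y\in O,\ \|y-x\|=r,\ V\in\partial F(y)\big\}, \tag{7}$$
and put $\eta(r):=0$ for $r\ge R$. Choose definably a point $y(r)=x+ru(r)$ with $\|u(r)\|=1$ and a matrix $V(r)\in\partial F(y(r))$ that attain at least half of the supremum. Set $w(r):=(F(y(r))-F(x))/r$. Then $\|w\|\le L$ and $\eta\le2\|w-Vu\|$.

There is an integer $J$, independent of $(p,x)$, such that $(0,R)$ splits at finitely many points into at most $J$ open intervals on which $\eta$ and all coordinates of $u$ and $w$ are $C^1$ and monotone. On these intervals the chain rule gives $w+rw'=V(u+ru')$ almost everywhere. Therefore
$$\frac{\eta(r)}r\le2\big(\|w'(r)\|+L\|u'(r)\|\big).$$
On each interval, a coordinate of $w$ varies by at most $2L$ and a coordinate of $u$ by at most $2$. Hence
$$\int_0^\infty\eta(r)\,\frac{dr}r\le4JL(m+n). \tag{8}$$

It remains to pass from spheres to balls. Let $A$ be the set of finite positive endpoints of the intervals, so that $A$ has at most $J$ elements. We claim that
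$$s\eta(s)\le r\eta(r)+\int_0^r\eta(t)\,dt+2L\sum_{a\in A,\ a\le r}a\qquad(0<s<r). \tag{9}$$
This is clear if $s\in A$ or $s\ge R$. Otherwise $s$ lies in one of the intervals $(a,b)$. If $\eta$ is nondecreasing there, then $s\eta(s)\le r\eta(r)$ when $r<b$, and $s\eta(s)\le2Lb$ when $r\ge b$. If $\eta$ is nonincreasing there, then $s\eta(s)\le2La+\int_a^s\eta$. This proves (9).

The supremum over $s<r$ of the left side of (9) is $r\omega_F(x,r)$. Dividing by $r^2$, integrating, and using (8), we obtain
$$\int_0^\infty\omega_F(x,r)\,\frac{dr}r\le2\int_0^\infty\eta(r)\,\frac{dr}r+2LJ\le8JL(m+n)+2LJ=:\Lambda .$$
The claim about integrals follows from P2.

(b) The function $(p,x,r)\mapsto\omega_{F_p}(x,r)$ is definable. Let $h(\varepsilon)$ be the supremum of $b/a$ over all $p$, $x$ and $0<a\le b<\infty$ such that $\omega_{F_p}(x,\cdot)\ge\varepsilon$ on $(a,b)$. Then $h$ is definable and nonincreasing. It is finite, since (a) gives $h(\varepsilon)\le e^{\Lambda/\varepsilon}$. Polynomial boundedness improves this to $h(\varepsilon)\le C_0\varepsilon^{-d}$ on $(0,2L]$, for some $C_0$ and some $d\ge1$.

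For each $(p,x)$, a bounded number of points $\rho_i$ divide $(0,\infty)$ into intervals on which the defect is monotone. Suppose that $r$ lies in one of these intervals and that $\varepsilon:=\omega_{F_p}(x,r)>0$. The defect is at least $\varepsilon$ between $r$ and one endpoint. This endpoint is neither $0$ nor $\infty$, because $h(\varepsilon)$ is finite. So it is some $\rho_i$, and
$$\max\{r/\rho_i,\ \rho_i/r\}\le C_0\varepsilon^{-d}.$$
At the points $\rho_i$ themselves the defect is at most $2L$. Thus (5) holds with $\gamma=1/d$. □

Convex functions are semismooth [18]. Their quantitative behavior depends on the dimension.

**Theorem 4** *There is a constant $C_n$ such that every convex $L$-Lipschitz function $f:O\to\mathbf R$ satisfies $\Lambda_{(n+1)/2}(f)\le C_nL$. For $1\le q<(n+1)/2$, the total defect $\Lambda_q$ is unbounded on the convex $1$-Lipschitz functions on $\mathbf R^n$.*

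**Proof.** Extend $f$ to a convex $L$-Lipschitz function on $\mathbf R^n$. This does not decrease the defect. We may assume that $L=1$, that the base point is $0$, and that $f(0)=0$. We write subgradients as column vectors. Define
$$f_t(w):=\frac{f(tw)}t,\qquad g_t(z):=\min_w\big\{f_t(w)+\tfrac12\|z-w\|^2\big\},\qquad\Phi(t):=\int_{\mathbf B_3(0)}g_t(z)\,dz .$$
By convexity, all three are nondecreasing in $t$. Also $|g_t(z)|\le\|z\|+\frac12$, so $|\Phi|$ is bounded by a constant depending only on $n$.

Let $\|u\|=1$ and $v\in\partial f(tu)$, and put $\alpha:=v^Tu-f_t(u)\in[0,2]$. This is the relative linearization error at $tu$. The subgradient inequality gives $f_{4t}(w)\ge v^Tw-\alpha/4$ for all $w$. Hence
$$g_{4t}(z)\ge v^Tz-\tfrac12\|v\|^2-\alpha/4 .$$
For $s\in[\frac12,1]$, convexity gives $f_t(su)\le sf_t(u)\le sv^Tu-\alpha/2$. Taking $w=su$ in the definition of $g_t$ yields
$$g_t(z)\le v^Tz-\tfrac12\|v\|^2-\alpha/2+\tfrac12\|z-su-v\|^2 .$$
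Thus $g_{4t}-g_t\ge\alpha/8$ on the cylinder with axis $v+[\frac12,1]u$ and radius $\sqrt\alpha/2$. This cylinder lies in $\mathbf B_3(0)$, and its volume is $c_n\alpha^{(n-1)/2}$ with $c_n>0$.

Put $q_0:=(n+1)/2$, and define $\eta$ by (7). We have shown that $\eta(t)^{q_0}\le C(\Phi(4t)-\Phi(t))$, where $C$ depends only on $n$. Splitting $(0,r)$ into dyadic intervals gives
$$\omega_f(0,r)^{q_0}\le C\sum_{j\ge0}2^{-jq_0}\big(\Phi(2^{2-j}r)-\Phi(2^{-1-j}r)\big).$$
Each difference has integral $(\sup\Phi-\inf\Phi)\ln8$ with respect to $dr/r$. This proves the bound.

For sharpness, let $\varepsilon>0$ be small. Choose at least $c\varepsilon^{-(n-1)/2}$ unit vectors whose pairwise inner products are at most $1-2\varepsilon$, where $c>0$ depends only on $n$. Multiply them by each of the numbers $\frac12+i\varepsilon\le1$, $i=0,1,\dots$. List the resulting vectors as $v^j=a_ju^j$, with $\|u^j\|=1$ and $a_j$ nondecreasing. There are at least $\frac c2\varepsilon^{-(n+1)/2}$ of them, and $(v^i)^Tu^j\le a_j-\varepsilon$ for $i<j$. Put
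$$t_j:=(4/\varepsilon)^j,\qquad f(x):=\max\Big\{0,\ \max_j\big((v^j)^Tx-\varepsilon t_j/2\big)\Big\}.$$
At $t_ju^j$, the $j$th affine function equals $t_j(a_j-\varepsilon/2)$, the earlier ones are at most $t_j(a_j-\varepsilon)$, and the later ones are negative. So only the $j$th is active, and the linearization error about $0$ is $\varepsilon t_j/2$. Hence $\omega_f(0,r)\ge\varepsilon/4$ on each of the disjoint intervals $(t_j,2t_j]$. It follows that $\Lambda_q(f)^q$ is at least a positive constant times $\varepsilon^{q-(n+1)/2}$. □

## 4 Newton's Method

Let $F:\mathbf R^n\to\mathbf R^n$ be $L$-Lipschitz with $F(x^*)=0$. We consider two settings, each with a merit function $\psi$ and a constant $\mu>0$.

**(A)** $F$ is the gradient of a $\mu$-strongly convex function $\psi$.

**(B)** For all $x$ and all $V\in\partial F(x)$, we have $\|F(x)\|\ge\mu\|x-x^*\|$ and $V$ is invertible with $\|V^{-1}\|\le1/\mu$. The function $\psi:=\frac12\|F\|^2$ has an $H$-Lipschitz gradient.

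We call $\mu$, $L$ and, in (B), $H$ the **regularity constants**, and we put $\kappa:=L/\mu$. The method is
$$V_k\in\partial F(x^k),\qquad d^k:=-V_k^{-1}F(x^k),\qquad x^{k+1}:=x^k+t_kd^k, \tag{10}$$
where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\psi(x^k+td^k)\le\psi(x^k)+\tfrac t4\,\psi'(x^k;d^k). \tag{11}$$
It uses no knowledge of the defect or of the regularity constants.

**Theorem 5** *Assume (A) or (B). For every $x^0\in\mathbf R^n$ and every choice of the $V_k$, the following results hold.*

(a) *Let $F$ be uniformly semismooth and $0<\sigma<1$. There is $K$, depending only on $\sigma$, $N_F$ and the regularity constants, such that $t_k<1$ for at most $K$ indices and*
$$\|x^k-x^*\|\le\kappa\,\sigma^{k-K}\|x^0-x^*\|\qquad\forall k\ge0 .$$

(b) *If $\Lambda_q(F)<\infty$, then*
$$\|x^k-x^*\|\le\kappa\left(\frac{C_1\Lambda_q(F)^q}{k}\right)^{k/q}\|x^0-x^*\|\qquad\forall k\ge1,$$
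*where $C_1$ depends only on $q$ and the regularity constants. In (A) with $q=1$, one may take $C_1=16\kappa^{5/2}/\mu$.*

(c) *If $F$ has finite type and $0<\delta\le1/16$, then $\|x^k-x^*\|\le\delta\|x^0-x^*\|$ for all $k\ge C_2\ln\ln(1/\delta)$. Here $C_2$ depends only on the regularity constants and the constants in (5).*

**Proof.** We first construct numbers $s_k\ge\|x^k-x^*\|$ with $s_0\le\kappa\|x^0-x^*\|$, and constants $\theta\in(0,1)$ and $B>0$ depending only on the regularity constants, such that
$$s_{k+1}\le\theta s_k, \tag{12}$$
$$s_{k+1}\le B\,r\,\omega_F(x^*,r)\qquad\forall r>s_k. \tag{13}$$
When $t_k<1$, we will obtain (13) with $s_k$ on the left side.

If an iterate equals $x^*$, so do all later ones. So fix $k$ with $x^k\neq x^*$ and drop the index. Fix $r>s$ and put
$$h:=x-x^*,\qquad h^+:=h+d,\qquad E:=r\,\omega_F(x^*,r).$$
In (A), $V$ is symmetric with eigenvalues in $[\mu,L]$. Thus in both settings
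$$\|h^+\|=\|V^{-1}(Vh-F(x))\|\le E/\mu. \tag{14}$$

*Setting (A).* Put $g:=F(x)$, $\Delta:=\psi(x)-\psi(x^*)$ and $s:=\sqrt{2\Delta/\mu}$. Then $\|h\|\le s\le\sqrt\kappa\|h\|$ and $2\mu\Delta\le\|g\|^2\le2L\Delta$. Since $-g^Td=d^TVd\ge\mu\|d\|^2$,
$$\psi(x+td)\le\psi(x)+t(1-\kappa t/2)\,g^Td .$$
So (11) holds for $t\le3/(2\kappa)$, and the accepted step is at least $3/(4\kappa)$. Also $-g^Td\ge\|g\|^2/L\ge2\Delta/\kappa$. This gives (12) with $\theta:=(1-3/(8\kappa^2))^{1/2}$.

Next let $\varphi(t):=h^TF(x^*+th)$. By F2, $|t\varphi'(t)-\varphi(t)|\le E\|h\|$ for almost every $t\in(0,1)$. Since $\int_0^1\varphi=\Delta$, integration by parts gives
$$g^Th-2\Delta=\int_0^1\big(t\varphi'(t)-\varphi(t)\big)\,dt\le Es .$$
Put $u:=\sqrt\kappa\,E/(\mu s)$. From $\mu s^2=2\Delta$ and (14), we obtain
$$Es\le2u\Delta,\qquad|g^Th^+|\le2u\Delta,\qquad\psi(x+d)-\psi(x^*)\le u^2\Delta .$$
Because $d=h^+-h$, it follows that
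$$\psi(x+d)-\psi(x^*)-\tfrac14g^Td\le\big(u^2+u+\tfrac12\big)\Delta .$$
Hence the unit step is accepted if $u\le1/3$. Whenever it is accepted, $s_{k+1}\le us$. Whenever it is rejected, $s\le3us$. This proves (13) and its variant with $B:=3\sqrt\kappa/\mu$.

*Setting (B).* Put $s:=\|F(x)\|/\mu$. By [5, Theorem 2.6.6], $\psi'(x;d)=F(x)^TVd=-2\psi(x)$. Also $\|d\|^2\le2\psi(x)/\mu^2$, so
$$\psi(x+td)\le(1-2t+Ht^2/\mu^2)\,\psi(x).$$
The accepted step is therefore at least $\bar t:=\min\{1,3\mu^2/(4H)\}$, and (12) holds with $\theta:=(1-\bar t/2)^{1/2}$. By (14), $\|F(x+d)\|\le\kappa E$. If the unit step is rejected, then $\|F(x)\|<\sqrt2\,\|F(x+d)\|$. This proves (13) and its variant with $B:=\sqrt2\,\kappa/\mu$.

We now derive the three conclusions. Consider the indices with $s_k>0$, and put $a_k:=s_{k+1}/s_k$. By (12), the intervals $I_k:=(s_k,s_k/\theta)$ are disjoint. Each has logarithmic length $\ln(1/\theta)$. By (13),
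$$\omega_F(x^*,r)\ge\frac{a_ks_k}{Br}\qquad\forall r\in I_k. \tag{15}$$

(a) If $a_k>\sigma$ or $t_k<1$, then the defect exceeds $\theta\sigma/B$ throughout $I_k$. This happens for at most $K:=N_F(\theta\sigma/B)/\ln(1/\theta)$ indices. Since every $a_k$ is less than $1$, we get $s_k\le\sigma^{k-K}s_0$.

(b) Integrating the $q$th power of (15) against $dr/r$ and summing gives
$$\frac{1-\theta^q}{qB^q}\sum_ka_k^q\le\Lambda_q(F)^q .$$
By the inequality of arithmetic and geometric means,
$$\left(\frac{s_k}{s_0}\right)^q=\prod_{j<k}a_j^q\le\left(\frac{C_1\Lambda_q(F)^q}{k}\right)^k,\qquad C_1:=\frac{qB^q}{1-\theta}.$$
In (A) we have $1-\theta\ge3/(16\kappa^2)$, which gives the stated constant for $q=1$.

(c) Let $\rho_1,\dots,\rho_J$ be the radii in (5) at $x^*$. Put
$$\tau_k:=\ln(s_0/s_k),\qquad D(\tau):=1+\min_i|\tau-\ln(s_0/\rho_i)| .$$
Use (12), and let $r\downarrow s_k$ in (13) and (5). As long as $s_{k+1}>0$, this gives
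$$\tau_{k+1}-\tau_k\ge\max\big\{\ln(1/\theta),\ \gamma(D(\tau_k)-1)-\ln(BC)\big\}\ge c\,D(\tau_k),$$
where $c>0$ depends only on $\theta$, $\gamma$ and $BC$. Since $D$ is $1$-Lipschitz, the integral of $1/D$ over $[\tau_k,\tau_{k+1}]$ is at least $\ln(1+c)$. Its integral over $[0,T]$ is at most $2J\ln(1+T)$, wherever the $\rho_i$ lie. Take $T:=\ln(\kappa/\delta)$. Then $s_k>\delta s_0/\kappa$ is possible only if $k\ln(1+c)\le2J\ln(1+T)$, which proves (c). □

In setting (A), the proof uses only that $V_k$ is symmetric with eigenvalues in $[\mu,L]$ and that the defect bounds its linearization error. We may therefore enlarge $\partial F(y)$ by other such matrices, provided that the defect is computed with the enlarged sets.

By (a), the total number of rejected trial points is bounded. So $k$ iterations require only $k+O(1)$ evaluation points. The next theorem then shows that the rate in (b) is optimal up to the constant. A **local method with $k$ queries** is a deterministic rule that chooses $k$ points in succession, learns the germ of $\psi$ at each, and then outputs a point.

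**Theorem 6** *For each $q\ge1$ there is $c>0$ with the following property. For every $k\ge1$ and every local method with $k$ queries, there is a $C^\infty$ function $\psi:\mathbf R\to\mathbf R$, with $\frac12\le\psi''\le\frac32$, $\Lambda_q(\psi')\le1$ and minimizer $x^*\in[-1,1]$, for which the output is at distance at least $(c/k)^{k/q}$ from $x^*$. For $q=1$, one may take*
$$\psi'(x)=x+\int_{-1}^1(x-t)_+\,g(t)\,dt \tag{16}$$
*with $g$ continuous and $\int|g|\le1$.*

**Proof.** Fix a $C^\infty$ function $\beta$, supported in $[-1,1]$, with $\beta'=1$ on $[-\frac12,\frac12]$. Let $M:=\int|\beta'''|$. Then $|\beta''|\le M/2$ and $M\ge4$. Put $\varepsilon:=(k+1)^{-1/q}/M$ and $\ell_j:=(\varepsilon/2)^j$. Given signs $\sigma_0,\dots,\sigma_k\in\{-1,1\}$, define $c_0:=0$, $c_{j+1}:=c_j+\sigma_j\varepsilon\ell_j$, and
$$\psi(x):=\frac{x^2}2-\sum_{j=0}^k\sigma_j\,\varepsilon\,\ell_j^2\,\beta\!\left(\frac{x-c_j}{\ell_j}\right).$$

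The $j$th term is supported in $S_j:=[c_j-\ell_j,c_j+\ell_j]$, and $S_{j+1}$ lies in the middle half of $S_j$. Hence at each point at most one term has a nonzero second derivative. So $|\psi''-1|\le\varepsilon M/2\le\frac12$. The point $c_{k+1}$ lies in all these middle halves, so $\psi'(c_{k+1})=0$ and $x^*=c_{k+1}$.

Formula (16) holds with $g=\psi'''$, and $\int|g|\le(k+1)\varepsilon M$. By Example 2 and P2, $\Lambda_1(\psi')\le(k+1)\varepsilon M$. The defect of $\psi'$ equals that of $x\mapsto\psi'(x)-x$, so it is at most $\varepsilon M$. Therefore
$$\Lambda_q(\psi')^q\le(k+1)(\varepsilon M)^q=1 .$$

We choose the signs in response to the queries $z_0,\dots,z_{k-1}$. The two candidates for $S_{j+1}$ are disjoint. When $z_j$ is queried, choose $\sigma_j$ so that $z_j\notin S_{j+1}$. The germ of $\psi$ at $z_j$ is then independent of all later signs. Finally, choose $\sigma_k$ so that $c_{k+1}$ is at distance at least $\varepsilon\ell_k$ from the output. Since $(k+1)^{k+1}\le(4k)^k$,
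$$\varepsilon\ell_k\ge(\varepsilon/2)^{k+1}\ge(2M)^{-2k}(4k)^{-k/q}.\qquad\square$$

## 5 Examples and Applications

We now return to the families of functions studied in [22].

### 5.1 Norms and NCP Functions

For $1\le p\le\infty$, the $p$-norm is Lipschitz and definable in a polynomially bounded structure [9]. By Theorem 3(b), it has finite type.

For the Euclidean norm, the constants do not depend on the dimension. If $v$ is a subgradient at $y$, the linearization error about $x$ is $\|x\|-v^Tx$, which is at most $2\|x\|$. For $x,y\ne0$ it equals
$$\frac{\|x\|}2\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|^2\le\frac{2\|y-x\|^2}{\|x\|}.$$
Thus the defect vanishes at $x=0$, and elsewhere
$$\omega_{\|\cdot\|}(x,r)\le2\min\{r/\|x\|,\ \|x\|/r\}. \tag{17}$$

The linear complementarity problem $x\ge0$, $Mx+b\ge0$, $x^T(Mx+b)=0$ is equivalent to the Fischer–Burmeister equation $F(x)=0$, where
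$$F_i(x):=\phi\big(x_i,(Mx+b)_i\big),\qquad\phi(s,t):=\sqrt{s^2+t^2}-s-t .$$
When $M$ is a P-matrix, there is a unique solution $x^*$ for every $b$ [11].

**Corollary 2** *For each P-matrix $M$ there is a constant $C(M)$ with the following property. For all $b,x^0\in\mathbf R^n$ and $0<\delta\le1/16$, the method (10)–(11) with $\psi=\frac12\|F\|^2$ satisfies $\|x^k-x^*\|\le\delta\|x^0-x^*\|$ whenever $k\ge C(M)\ln\ln(1/\delta)$.*

**Proof.** Every $\partial F(x)$ lies in the compact convex set
$$\mathcal V:=\big\{\operatorname{diag}(\xi_i-1)+\operatorname{diag}(\zeta_i-1)M:\ \xi_i^2+\zeta_i^2\le1\ \ \forall i\big\}.$$
If $V\in\mathcal V$ and $Vh=0$, then $h_i(Mh)_i\le0$ for all $i$, so $h=0$. By compactness, there is $\mu>0$ with $\|V^{-1}\|\le1/\mu$ on $\mathcal V$. The mean value theorem [5] gives $F(x)\in\mathcal V(x-x^*)$, and so $\|F(x)\|\ge\mu\|x-x^*\|$.

The function $\phi^2$ is positively homogeneous of degree two and $C^\infty$ away from the origin, so its gradient is Lipschitz. Hence (B) holds with constants independent of $b$. By (17) and Lemma 1, $F$ has finite type with constants independent of $b$. Apply Theorem 5(c). □

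The same bound thus covers degenerate, nearly degenerate and nondegenerate solutions. More generally, by Theorem 3(b), a bound of this form holds for every semialgebraic family of problems satisfying (A) or (B) with common regularity constants.

### 5.2 Smoothing/Penalty Functions

Let $g:\mathbf R^n\to\mathbf R$ be convex, and suppose that its recession function satisfies $g_\infty\le g$. By [22, Theorem 6], the function equal to $|t|g(x/|t|)$ for $t\ne0$ and to $g_\infty(x)$ for $t=0$ is convex on $\mathbf R^{n+1}$. It is finite and positively homogeneous, hence Lipschitz. By Theorem 4, its total defect of order $(n+2)/2$ is finite.

The usual choices satisfy stronger bounds. The function $\frac12(x+\sqrt{x^2+t^2})$ has finite type by (17). The exponential penalty $|t|\ln\sum_ie^{x_i/|t|}$ is definable in the real exponential field, which is o-minimal [9]. By Theorem 3(a), its total defect of order one is finite.

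### 5.3 Integral Functions

Consider
$$f(x):=\int_a^b\big(tu(x)+v(x)\big)_+\,g(t)\,dt,$$
where $[a,b]$ is a compact interval, $g$ is integrable, and $u,v$ are Lipschitz on $O$ with finite total defect of order $q$. By Example 2, P1 and P2, $\Lambda_q(f)<\infty$. Hence $f$ is approximately piecewise smooth, although it is typically not PS [22].

A second family consists of the gradients of
$$\psi(x):=\tfrac12x^TQx-c^Tx+\tfrac12\int\big(a(p)^Tx+b(p)\big)_+^2\,d\nu(p), \tag{18}$$
where $Q$ is symmetric, $\nu$ is a $\sigma$-finite measure, and $a,b$ are square integrable. Integrals of this form arise in convex interpolation and smoothing [8]. For discrete $\nu$, (18) includes the support vector machine objective of [17]. The customary Newton matrix is
$$V(x):=Q+\int_{\{p:\ a(p)^Tx+b(p)>0\}}a(p)a(p)^T\,d\nu(p).$$

**Corollary 3** *Suppose $Q\succeq\mu I$ with $\mu>0$. Put $T:=\int\|a\|^2d\nu$ and $\kappa:=(\|Q\|+T)/\mu$. Then the method (10)–(11) for (18), run with $V_k=V(x^k)$ from any $x^0$, satisfies*
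$$\|x^k-x^*\|\le\kappa\left(\frac{16\,\kappa^{5/2}\,T}{\mu k}\right)^k\|x^0-x^*\|\qquad\forall k\ge1 .$$

**Proof.** Setting (A) holds with $L=\|Q\|+T$ and
$$F(x)=Qx-c+\int(a^Tx+b)_+\,a\,d\nu .$$
Each $V(y)$ is symmetric with eigenvalues in $[\mu,L]$, and $\nabla F(y)=V(y)$ for almost every $y$. Enlarge $\partial F(y)$ by $V(y)$.

Fix $x$ and put $z(p):=a(p)^Tx+b(p)$. By (6) and (3), the defect for the enlarged sets is at most
$$\frac1r\int_{\{|z|\le r\|a\|\}}|z|\,\|a\|\,d\nu .$$
Integrate against $dr/r$ and exchange the integrals. A point $p$ contributes $\|a(p)\|^2$ if $z(p)\ne0$, and zero otherwise. Hence the total defect of order one is at most $T$. Apply Theorem 5(b) and the remark following its proof. □

Taking $Q=I$ gives (2). No assumption is made on the measure of the set where $a(p)^Tx^*+b(p)$ is zero or nearly zero.

## References

[1] G. ALBERTI, M. CSÖRNYEI AND D. PREISS, *Structure of null sets in the plane and applications*, European Congress of Mathematics, 3–22, European Mathematical Society, Zürich, 2005.

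[2] A. ALPHONSE, P. DVURECHENSKY AND C. SIROTENKO, *Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates*, arXiv:2602.08069, 2026.

[3] J. BOLTE, A. DANIILIDIS AND A. LEWIS, *Tame functions are semismooth*, Math. Program. 117 (2009), pp. 5–19.

[4] J. CHEEGER, *Quantitative differentiation: a general formulation*, Comm. Pure Appl. Math. 65 (2012), pp. 1641–1670.

[5] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] D. DAVIS, D. DRUSVYATSKIY, S. KAKADE AND J. D. LEE, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. 20 (2020), pp. 119–154.

[7] T. DE LUCA, F. FACCHINEI AND C. KANZOW, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Program. 75 (1996), pp. 407–439.

[8] A. L. DONTCHEV, H. D. QI AND L. QI, *Quadratic convergence of Newton's method for convex interpolation and smoothing*, Constr. Approx. 19 (2003), pp. 123–143.

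[9] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), pp. 497–540.

[10] F. FACCHINEI, *Minimization of $SC^1$ functions and the Maratos effect*, Oper. Res. Lett. 17 (1995), pp. 131–137.

[11] F. FACCHINEI AND J.-S. PANG, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[12] M. S. GOWDA, *Inverse and implicit function theorems for H-differentiable and semismooth functions*, Optim. Methods Softw. 19 (2004), pp. 443–461.

[13] M. HINTERMÜLLER AND M. ULBRICH, *A mesh-independence result for semismooth Newton methods*, Math. Program. 101 (2004), pp. 151–184.

[14] P. W. JONES, *Lipschitz and bi-Lipschitz functions*, Rev. Mat. Iberoamericana 4 (1988), pp. 115–121.

[15] S. KONG AND A. S. LEWIS, *The cost of nonconvexity in deterministic nonsmooth optimization*, Math. Oper. Res. 49 (2024), pp. 2385–2401.

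[16] K. KURDYKA, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998), pp. 769–783.

[17] O. L. MANGASARIAN, *A finite Newton method for classification*, Optim. Methods Softw. 17 (2002), pp. 913–929.

[18] R. MIFFLIN, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim. 15 (1977), pp. 959–972.

[19] L. MIRSKY, *A dual of Dilworth's decomposition theorem*, Amer. Math. Monthly 78 (1971), pp. 876–877.

[20] J.-S. PANG AND L. QI, *A globally convergent Newton method for convex $SC^1$ minimization problems*, J. Optim. Theory Appl. 85 (1995), pp. 633–648.

[21] L. QI AND J. SUN, *A nonsmooth version of Newton's method*, Math. Program. 58 (1993), pp. 353–367.

[22] L. QI AND P. TSENG, *On almost smooth functions and piecewise smooth functions*, Nonlinear Anal. 67 (2007), pp. 773–794.

[23] T. RADZIK, *Newton's method for fractional combinatorial optimization*, Proceedings of the 33rd Symposium on Foundations of Computer Science, 659–669, IEEE, 1992.

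[24] R. T. ROCKAFELLAR, *A property of piecewise smooth functions*, Comput. Optim. Appl. 25 (2003), pp. 247–250.

[25] A. RODOMANOV AND Y. NESTEROV, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program. 194 (2022), pp. 159–190.

[26] S. SCHOLTES, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
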